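\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Minimax Cost of Fairness at the Time of Decision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A firm that learns prices or wages by experiment may be required never to treat a group worse than it has treated any group before, up to prescribed slacks. Salem, Gupta and Kamble formalized this requirement in bandit convex optimization. For $N$ groups with smooth convex costs satisfying the Polyak--{\L}ojasiewicz (PL) inequality, they stated a regret bound of $O(N^2\sqrt T\log^2T)$, with constants depending on the slacks. They left the case without PL open.

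We show that for smooth convex costs the minimax regret is $\widetilde\Theta(NT^{2/3})$ with noise and $\Theta(N)$ without. The $T^{2/3}$ lower bound already holds for two groups with PL costs, so the earlier bound requires a stronger hypothesis, such as the strong convexity used in its proof. Under a growth condition weaker than strong convexity, we improve that bound to the optimal $O(N\sqrt T)$ when the optima are at least $T^{-1/5}$ above the lowest decision. Without this margin we obtain $O(N\sqrt T\log T\sqrt{\log\log T})$ and prove that $\Omega(N\sqrt T\log T)$ is unavoidable. None of the upper bounds depends on the slacks.
\end{abstract}

\section{Introduction}

Learning a good decision requires trying several, and the people who receive these decisions compare them. Consider a seller who offers discounts to several customer segments. A customer may object if her discount is smaller than the one her segment received last week, or much smaller than one that another segment has received. A seller who rules out both objections can only raise discounts, and must raise them in step across segments. Every experiment is then permanent.

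Salem, Gupta and Kamble \cite{SGK} call this requirement \emph{envy-freeness at the time of decision} and ask how much regret it costs. We determine the cost for smooth convex objectives, with and without curvature, in both the horizon and the number of groups.

\subsection{Modeling envy-freeness over time}

We use the model of \cite{SGK}, with decisions scaled to $[0,1]$. In period $t=1,\dots,T$, where $T\ge2$ is known, an algorithm chooses $x_t\in[0,1]^N$. Group $i$ receives $x_t(i)$ and prefers larger values. Slacks $s(i,j)\ge0$ with $s(i,i)=0$ are given.

\begin{definition}[\cite{SGK}]
A decision sequence is \emph{envy-free at the time of decision} (EFTD) if $x_t(i)\ge x_{t'}(j)-s(i,j)$ for all $i,j$ and all $t'\le t$.
\end{definition}

Equivalently, $x_1\le x_2\le\dots\le x_T$ and every $x_t$ lies in the \emph{EF polyhedron}
\[
K=P\cap[0,1]^N,\qquad P=\{x\in\R^N: x(j)-x(i)\le s(i,j)\text{ for all }i,j\}.
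\]
Inequalities between vectors, maxima $\vee$, minima $\wedge$ and positive parts are coordinatewise. The norm $\|\cdot\|$ is Euclidean, and $\one$ is the all-ones vector. We allow $K$ to have zero volume.

\paragraph{Objective.} The cost is $f(x)=\sum_if_i(x(i))$, with each $f_i$ unknown. After choosing $x_t$, the algorithm observes $f_i(x_t(i))+\varepsilon_{i,t}$ for every $i$. Given the past and $x_t$, each $\varepsilon_{i,t}$ is $\sigma$-sub-Gaussian, meaning that $\E e^{\lambda\varepsilon_{i,t}}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. The regret is
\[
\E\sum_{t=1}^T\big(f(x_t)-f^*\big),\qquad f^*=\min_Kf .
\]

\subsection{Overview of results}

The following assumption is in force throughout.

\begin{assumption}\label{as:smooth}
Each $f_i$ is convex, $f_i'$ is $\beta$-Lipschitz, and $f_i'(0)\le0\le f_i'(1)$.
\end{assumption}

The last condition places an unconstrained optimum of each group in the decision interval, as in \cite[Theorem 5.1]{SGK}. (We cite the arXiv version's numbering.) The set $K$ is closed under $\vee$ and $\wedge$, and $f(x\vee y)+f(x\wedge y)=f(x)+f(y)$. So the minimizers of $f$ on $K$ form a compact set closed under $\wedge$, and there is a least minimizer $x^*$. Our $\sqrt T$ bounds use one more assumption.

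\begin{assumption}[growth]\label{as:growth}
For some known $\alpha>0$, we have $f(x)-f^*\ge\frac\alpha2\|x-x^*\|^2$ for all $x\in K$ with $x\le x^*$.
\end{assumption}

The hypothesis of \cite{SGK} is instead that each $f_i$ is \emph{$\alpha$-PL}, that is, $f_i-\min f_i\le(f_i')^2/(2\alpha)$. Table~\ref{tab} compares the results.

\paragraph{\it Noiseless feedback.} We obtain regret $O(N)$ under Assumption~\ref{as:smooth} alone (Theorem~\ref{thm:noiseless}). This settles the first open entry of \cite[Table 1]{SGK}.

\paragraph{\it Noisy feedback.} Under Assumption~\ref{as:smooth} alone the minimax regret is $NT^{2/3}$, up to a factor $\log^{2/3}T$ (Theorems~\ref{thm:convex} and~\ref{thm:lbconvex}). This settles the second open entry. Under Assumption~\ref{as:growth} the minimax regret is $\Theta(N\sqrt T)$ if the optima are not too close to $0$. Otherwise it is $N\sqrt T\log T$, up to a factor $\sqrt{\log\log T}$ (Theorems~\ref{thm:growth} and~\ref{thm:lblog}).

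\paragraph{\it The PL hypothesis.} Theorem~\ref{thm:lbconvex} shows that the multi-group bounds in \cite[Theorems 5.2 and 5.3]{SGK} do not hold as stated, even if their constants may depend on the instance. When an envy constraint binds, two groups move together, and a sum of two PL functions can be almost flat. The argument in \cite[end of Appendix B.2]{SGK} treats this sum as strongly convex. That step is valid for strongly convex $f_i$, a case covered by Assumption~\ref{as:growth}. The counterexample does not affect the single-group theorem of \cite{SGK}.

\begin{table}[t]
\centering\footnotesize
\caption{Regret of EFTD algorithms for smooth convex costs. Our upper bounds hold for all slacks, and our lower bounds for suitable slacks.}\label{tab}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l||l|l|l|}
\hline
Setting & Earlier bound & Upper bound here & Lower bound\\\hline\hline
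Noiseless & $O(N^2\log T)$ with PL \cite{SGK} & $O(N)$ & $\Omega(N)$\\\hline
Noisy & $\widetilde O(T^{5/7})$ for $N=1$ \cite{JLR1} & $O(N(T\log T)^{2/3})$ & $\Omega(NT^{2/3})$\\\hline
Noisy, PL, $N\ge2$ & stated as $\widetilde O(N^2\sqrt T)$ \cite{SGK} & $O(N(T\log T)^{2/3})$ & $\Omega(NT^{2/3})$\\\hline
Noisy, growth, margin & $O(N^2\sqrt T\log^2T)$ \cite{SGK}$^\dagger$ & $O(N\sqrt T)$ & $\Omega(N\sqrt T)$\\\hline
Noisy, growth & & $O(N\sqrt{T\log\log T}\,\log T)$ & $\Omega(N\sqrt T\log T)$\\\hline
\end{tabular}

\smallskip $^\dagger$Read for strongly convex costs. The constant depends on the slacks.
\end{table}

\paragraph{\it Organization.} Section~\ref{sec:apps} gives settings in which the assumptions hold, and Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} present the algorithms, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:discussion} the remaining questions. Complete proofs are in the appendices.

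\section{Applications of the results}\label{sec:apps}

\begin{enumerate}
\item \textbf{Pricing with linear demand.} If demand in each segment is linear and strictly decreasing in price, the negative revenues are strongly convex. Strong convexity and the optimality of $x^*$ give Assumption~\ref{as:growth} for every choice of slacks.

\item \textbf{Constraints that do not change the optimum.} Let $f_i$ be $\alpha$-PL with least minimizer $m_i$. To the left of $m_i$, the derivative of $\sqrt{f_i-f_i(m_i)}$ is at most $-\sqrt{\alpha/2}$. Hence $f_i(x)-f_i(m_i)\ge\frac\alpha2(m_i-x)^2$ there (see also \cite{KNS}). So Assumption~\ref{as:growth} holds whenever $(m_1,\dots,m_N)\in K$, and in particular whenever $N=1$.

\item \textbf{Proportional envy.} A pay policy may bound the ratio of two salaries. Constraints $a\,x(j)-b\,x(i)\le c$ with $a,b\ge0$ define \emph{sublattices}, that is, sets closed under $\vee$ and $\wedge$. Theorems~\ref{thm:noiseless} and~\ref{thm:convex} hold for every closed convex sublattice of $[0,1]^N$ that contains $\zero$ and $\one$. Any compact convex sublattice takes this form once constant coordinates are dropped and the others are rescaled. Assumption~\ref{as:smooth} then refers to the rescaled costs.
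\end{enumerate}

\section{Related Work}\label{sec:related}

{\it Temporal fairness.} Gupta and Kamble \cite{GK} introduced fairness relative to past decisions in online learning. The closest work to ours is \cite{SGK}. We take from it the model and the idea of sampling at lagged points behind a target. Its multi-group algorithms move one cluster of groups at a time and merge clusters that block each other. Ours move all groups at once by a projection.

\paragraph{\it Bandits with monotone actions.} Without monotonicity, convex costs admit regret $\widetilde O(\sqrt T)$ \cite{AFHKR}, and $\Omega(\sqrt T)$ is necessary even for smooth strongly convex costs \cite{Cope,Shamir}. With monotonicity and $N=1$, Chen \cite{Chen} and Jia, Li and Ravi \cite{JLR1} found the rate $\widetilde\Theta(T^{3/4})$ for Lipschitz unimodal objectives. The latter paper also gives $\widetilde O(T^{5/7})$ for twice continuously differentiable unimodal objectives. For parametric demand families with crossing number $k\ge1$, the rate is $\widetilde\Theta(T^{k/(k+1)})$ \cite{JLR2}; for $k=0$, the same paper shows that monotonicity costs an extra logarithm. Our $T^{2/3}$ lower bound adapts the device of \cite{Chen,JLR1}, in which instances agree up to a hidden turning point. Comparison with all earlier sample points appears in \cite{Chen}, and moving to the cautious end of a confidence interval appears in \cite{JLR2,SGK}.

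\paragraph{\it Tools from optimization.} It is known that projection onto a closed convex sublattice preserves order \cite{NO,NN}. The inequality behind Lemma~\ref{lem:probe} is an instance of the complete accretivity of B\'enilan and Crandall \cite{BC}. We prove both facts in the form needed. Our first algorithm is analyzed as a gradient method with an inexact oracle, in the spirit of \cite{DGN}. Our second uses confidence levels that fall as the sample size approaches $T$, as in \cite{AB}.

\section{EFTD algorithms without noise}\label{sec:noiseless}

In this section and Section~\ref{sec:convex}, $K$ may be any closed convex sublattice of $[0,1]^N$ containing $\zero$ and $\one$, and EFTD means nondecreasing and contained in $K$. We describe the algorithm for $\beta=1$; in general, divide the observations by $\beta$. Write $\Pi_C$ for Euclidean projection onto $C$.

\begin{lemma}\label{lem:iso}
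If $C$ is a nonempty closed convex sublattice of $\R^N$, then $\|(\Pi_Cu-\Pi_Cu')_+\|\le\|(u-u')_+\|$ for all $u,u'$. In particular, $u\le u'$ implies $\Pi_Cu\le\Pi_Cu'$.
\end{lemma}

So each group can keep its own nondecreasing \emph{target}, and the projection of the target vector is automatically EFTD. Algorithm~\ref{alg:opd} raises the targets using lower bounds on the derivatives. It may overshoot $x^*$, but only where overshooting is cheap.

\begin{algorithm}[h]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{$\delta\in(0,1]$, batch size $n$, confidence width $w\ge0$, finite lag set $\Theta\subset(0,1]$}
$z_0\leftarrow\zero$ and $u_1\leftarrow z_1\leftarrow\delta\one$\;
\For{$k=1,2,\dots$, until $T$ periods have passed}{
For each $\theta\in\Theta\cup\{0\}$ in decreasing order, play $z_k-\theta(z_k-z_{k-1})$ for $n$ periods. For each group $i$, record its decision $b$ and its average observation $\bar f_i(b)$, keeping the latest average if $b$ repeats\;
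$\ell_k(i)\leftarrow\max\Big\{-1,\ \max_b\dfrac{\bar f_i(z_k(i))-\bar f_i(b)-2w}{z_k(i)-b}\Big\}$, over group $i$'s recorded $b<z_k(i)$\;
$u_{k+1}\leftarrow u_k\vee(z_k-\ell_k/2)$ and $z_{k+1}\leftarrow\Pi_Ku_{k+1}$\;
}
\caption{Optimistic Projected Descent (\textsc{Opd})}\label{alg:opd}
\end{algorithm}

\begin{definition}\label{def:tight}
A pair $(b,\ell)$ is \emph{tight} for $f_i$ if
\[
f_i'(b)\le\ell+9\delta\qquad\text{and}\qquad f_i(b)-f_i(a)\le\ell\,(b-a)+9\delta^2\quad\text{for all }a\in[0,b].
\]
Group $i$ is \emph{accurate} in a run if, at every completed step $k$, $\ell_k(i)\le f_i'(z_k(i))$ and $(z_k(i),\ell_k(i))$ is tight for $f_i$.
\end{definition}

\begin{lemma}\label{lem:opd}
Every run of \textsc{Opd} is EFTD. If $\beta=1$ and $N'$ groups are inaccurate, then
\[
\sum_{t=1}^T(f(x_t)-f^*)\le6(|\Theta|+1)nN+142NT\delta^2+8TN'.
\]
\end{lemma}

Without noise, one short lag makes every group accurate.

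\begin{theorem}\label{thm:noiseless}
Under Assumption~\ref{as:smooth} with $\sigma=0$, \textsc{Opd} with $\delta=T^{-1/2}$, $n=1$, $w=0$ and $\Theta=\{1/T\}$ is EFTD and has regret at most $154\beta N$.
\end{theorem}

\paragraph{Proof sketch.} The update is a projected gradient step with the vector $2(z_k-u_{k+1})$ in place of the gradient. For accurate groups, this vector satisfies the usual descent inequality up to $O(\delta^2)$ per coordinate. The optimality gaps then telescope. See Appendix~\ref{app:noiseless}.

\medskip
The order $\beta N$ is optimal. If the slacks between distinct groups equal $1$ and each $f_i$ is chosen at random from $\beta x^2/2$ and $\beta(1-x)^2/2$, the first period alone costs at least $\beta N/8$ in expectation.

\section{EFTD algorithms in the presence of noise}\label{sec:noisy}

\subsection{Algorithm design for smooth convex costs}\label{sec:convex}

With noise, a short secant cannot detect a small positive slope, although following such a slope for a long distance is expensive. We therefore sample at lags of every dyadic length.

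\begin{theorem}\label{thm:convex}
Under Assumption~\ref{as:smooth}, \textsc{Opd} with the parameters in \eqref{eq:params} is EFTD and has regret at most
\[
CN\big(\beta\log T+\beta^{1/3}(\sigma T\log T)^{2/3}\big),
\]
where $C$ is an absolute constant.
\end{theorem}

\paragraph{Proof sketch.} Batches of about $\delta^{-4}\log T$ periods estimate function values to within $\delta^2$. Every point at least $\delta$ behind the current one has a recorded point ahead of it, at most halfway to the current one. By convexity this makes the slopes tight. Lemma~\ref{lem:opd} gives regret of order $N(\delta^{-4}\log^2T+T\delta^2)$, and we balance the two terms. See Appendix~\ref{app:convex}.

\subsection{Algorithm design under the growth condition}\label{sec:growth}

Now $K$ is an EF polyhedron. After dividing the observations by $\max\{\beta,\sigma\}$ and decreasing $\alpha$ if necessary, we may take $\beta=\sigma=1$ and $\alpha\le1$.

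To estimate derivatives, each group requests a small increase, which we call its \emph{probe}. The projection may spread one group's probe over many groups, leaving too short a secant. The next lemma shows that this cannot happen on average. It is the reason our bounds are linear in $N$ and independent of the slacks.

\begin{lemma}\label{lem:probe}
Let $p,p'\in[0,1]^N$, suppose that $\Delta=p'-p$ has positive entries, and let $r=\Pi_Kp'-\Pi_Kp$. Then $\min_j\Delta(j)\le r(i)\le\max_j\Delta(j)$ for all $i$, and
\[
\sum_i\frac{\Delta(i)}{r(i)}\le N,\qquad\sum_i\frac{\Delta(i)}{r(i)^2}\le\frac N{\min_j\Delta(j)} .
\]
\end{lemma}

Algorithm~\ref{alg:cpd} runs in epochs of geometrically increasing length. Let $Q=(1+\alpha)^{1/4}$ and $n_k=\lceil Q^k\rceil$. Let $J$ be the least integer with $2\sum_{k=1}^Jn_k\ge T$, so that $J=\Theta(\log T)$. For $1\le k\le J$ put
\[
d_k=n_k^{-1/4},\qquad\lambda_k=2\sqrt{J-k+1},\qquad R_k(u)=\sum_{j=k}^J\min\{d_j,u/J\},
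\]
and put $\lambda_0=4\sqrt{\log J}$ and $R_{J+1}=0$. The \emph{reserve} $R_k$, applied coordinatewise, is the part of a target held back for the probes of epochs $k,\dots,J$.

\begin{algorithm}[h]
\small\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{initial target $\rho\in(0,1]$, cap $v\ge0$ for low-confidence moves}
$u_1\leftarrow\rho\one$\;
\For{$k=1,\dots,J$, until $T$ periods have passed}{
$p_k\leftarrow u_k-R_k(u_k)$ and $p_k'\leftarrow u_k-R_{k+1}(u_k)$\;
Play $y_k=\Pi_Kp_k$ and then $y_k'=\Pi_Kp_k'$, each for $n_k$ periods; set $r_k\leftarrow y_k'-y_k$\;
\For{each group $i$, using this epoch's averages $\bar f_i$}{
$\widehat G_k(i)\leftarrow y_k(i)-\dfrac{\bar f_i(y_k'(i))-\bar f_i(y_k(i))}{r_k(i)}$ and $\tau_k(i)\leftarrow\dfrac{\sqrt{2/n_k}}{r_k(i)}$\;
}
$u_{k+1}\leftarrow\one\wedge\Big[u_k\vee(\widehat G_k-\lambda_k\tau_k)\vee\big(v\one\wedge(\widehat G_k-\lambda_0\tau_k)\big)\Big]$\;
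}
\caption{Cautious Projected Descent (\textsc{Cpd})}\label{alg:cpd}
\end{algorithm}

The update uses two confidence levels. An early move to a large target needs strong evidence, since a mistake is paid for until period $T$. A move up to the small cap $v$ needs much less, and it gives the group room for longer probes.

\begin{theorem}\label{thm:growth}
There are constants $C,T_0$, depending only on $\alpha,\beta,\sigma$, such that the following holds for all $N$, all slacks and all $T\ge T_0$. Under Assumptions~\ref{as:smooth} and~\ref{as:growth}, \textsc{Cpd} is EFTD, and:
\begin{enumerate}
\item[(a)] with $\rho=(J^2\log J/T)^{1/4}$ and $v=J^2\rho$, its regret is at most $CN\sqrt T\,\log T\,\sqrt{\log\log T}$;
\item[(b)] with $\rho=T^{-1/5}$ and $v=0$, its regret is at most $CN\sqrt T$, provided that no $f_i$ has a minimizer below $T^{-1/5}$.
\end{enumerate}
\end{theorem}

The analysis in \cite{SGK} starts from $1/\log T$ and takes the optimum to lie above that point \cite[Claim B.2]{SGK}. For large $T$, the margin in (b) is a weaker requirement.

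\paragraph{Proof sketch.} Let $G(x)=x-\nabla f(x)$. Playing $\Pi_Kp$ costs at most $\frac12\|p-G(x^*)\|^2$, whichever constraints bind. The part of $p$ above $G(x^*)$ comes from the initial target and from failed confidence bounds. We bound it in mean square, which avoids a union bound over groups. The part below $G(x^*)$ contracts every two epochs, up to estimation errors that Lemma~\ref{lem:probe} controls. See Appendix~\ref{app:growth}.

\section{Lower bounds for EFTD algorithms}\label{sec:lower}

In this section the noise is independent standard Gaussian, algorithms may be randomized, $c>0$ is an absolute constant, and $T$ exceeds an absolute constant.

\begin{theorem}\label{thm:lbconvex}
\begin{enumerate}
\item[(a)] For every $N\ge1$ there are slacks for which every EFTD algorithm has regret at least $cNT^{2/3}$ on some instance satisfying Assumption~\ref{as:smooth} with $\beta=1$.
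\item[(b)] For $N\ge2$ the same holds, with $K$ of positive volume, over instances in which each $f_i$ is convex, $17$-smooth and $\frac12$-PL and has a unique minimizer, lying in $[\frac18,1)$.
\item[(c)] Let $N=2$ and $s(1,2)=s(2,1)=\frac18$. Given an EFTD algorithm for each horizon, there is a single instance as in (b) on which the regret exceeds $T^{2/3}/\log T$ for infinitely many $T$.
\end{enumerate}
\end{theorem}

\paragraph{Proof sketch.} Let the cost have slope $-\delta$ up to a hidden point, where it turns upward over an interval of length $2\delta$. Missing the turn costs about $T\delta^2$. To avoid this, an algorithm must spend $\delta^{-4}$ periods in each of $1/\delta$ intervals, at a cost of about $\delta$ per period. Take $\delta=T^{-1/6}$. For (b), we split this cost between two groups with large slopes of opposite signs. Part (c) follows by Baire's theorem.

\medskip
The next theorem shows that the two cases of Theorem~\ref{thm:growth} have different rates. Its second statement is the known $\sqrt T$ bound \cite{Cope,Shamir}, summed over groups.

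\begin{theorem}\label{thm:lblog}
Let $s(i,j)=1$ for $i\ne j$, and consider costs $f_i(x)=x^2/2-g_ix+\gamma_i$ with $\gamma_i\in\R$. Every EFTD algorithm has worst-case regret at least $cN\sqrt T\log T$ over $g_i\in[0,1]$, and at least $cN\sqrt T$ over $g_i\in[\frac12,\frac34]$.
\end{theorem}

\paragraph{Proof sketch.} An algorithm with regret $R$ can move only about $\rho=\sqrt{R/T}$ when $g=0$. It must divide this distance among $\Theta(\log T)$ time scales. On some scale it moves only $O(\rho/\log T)$, and a slope tuned to that scale goes unnoticed at a cost of order $\log^2T/\rho^2$.

\medskip
Finally, no single algorithm attains both the $\sqrt T$ rate and the $T^{2/3}$ rate.

\begin{theorem}\label{thm:tradeoff}
Let $N=1$ and $\sqrt T\le R\le T/128$. An EFTD algorithm with regret at most $R$ on $(x-\frac14)^2/2$ has regret at least $c(T/R)^{3/2}$ on some cost satisfying Assumption~\ref{as:smooth} with $\beta=1$. In particular, $R=\widetilde O(\sqrt T)$ forces regret $\widetilde\Omega(T^{3/4})$.
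\end{theorem}

\section{Discussion and Conclusion}\label{sec:discussion}

The cost of EFTD is governed by the growth of the total cost on the feasible set. With quadratic growth the regret is $\sqrt T$ up to logarithms, and for general smooth convex costs it rises to $T^{2/3}$. Several questions remain.

\begin{enumerate}
\item \textbf{Logarithmic factors.} Theorems~\ref{thm:noiseless} and~\ref{thm:growth}(b) are tight in $N$ and $T$. We have not closed the gaps of $\log^{2/3}T$ in Theorem~\ref{thm:convex} and $\sqrt{\log\log T}$ in Theorem~\ref{thm:growth}(a), nor optimized the dependence on $\alpha$.
\item \textbf{Other feasible sets.} Theorems~\ref{thm:noiseless} and~\ref{thm:convex} answer the question of \cite{SGK} about general polyhedra in the case of sublattices. Theorem~\ref{thm:growth} uses the specific form of the EF constraints, and we do not know whether it extends.
\item \textbf{Nonseparable costs.} All our upper bounds use separability and separate feedback for each group.
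\end{enumerate}

\appendix

\section{Analysis for Section~\ref{sec:noiseless}}\label{app:noiseless}

We use the standard characterization of the projection $x=\Pi_Cu$ onto a closed convex set:
\begin{equation}\label{eq:vi}
\ip{u-x}{y-x}\le0\qquad\text{for all }y\in C.
\end{equation}
With $\beta=1$, Assumption~\ref{as:smooth} gives $|f_i'|\le1$ on $[0,1]$.

\begin{proof}[Proof of Lemma~\ref{lem:iso}]
Let $x=\Pi_Cu$, $x'=\Pi_Cu'$ and $e=(x-x')_+$. Both $x-e=x\wedge x'$ and $x'+e=x\vee x'$ lie in $C$. By \eqref{eq:vi}, $\ip{u-x}{-e}\le0$ and $\ip{u'-x'}{e}\le0$. Adding these gives
\[
\|e\|^2=\ip{x-x'}{e}\le\ip{u-u'}{e}\le\|(u-u')_+\|\,\|e\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:opd}]
We have $z_0\le z_1=\Pi_Ku_1$, and the $u_k$ are nondecreasing. So the $z_k$ are nondecreasing by Lemma~\ref{lem:iso}. The played points run in order along the segments $[z_{k-1},z_k]\subseteq K$, which proves EFTD. Put $g_k=2(z_k-u_{k+1})$.

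\begin{claim}[descent inequality]\label{cl:descent}
Let group $i$ be accurate, and omit the index $i$. For every completed step $k$ and every $a\in[0,1]$,
\[
f(z_{k+1})-f(a)\le g_k(z_{k+1}-a)+(z_{k+1}-z_k)^2+71\delta^2 .
\]
\end{claim}

\emph{Proof of Claim~\ref{cl:descent}.} Write $z=z_k$ and $g=g_k$. Unrolling the update shows that $g$ is the minimum of $\ell+2(z-b)$ over the pairs
\[
(b,\ell)\in\{(\delta,0),(z_1,\ell_1),\dots,(z_k,\ell_k)\}.
\]
All these pairs are tight. For the first, this holds because $f'\le\delta$ on $[0,\delta]$. The last pair gives $g\le\ell_k\le f'(z)$. Let $(b,\ell)$ attain the minimum and put $d=z-b\ge0$. Then $\ell\le g$, and
\begin{equation}\label{eq:slope}
f'(z)\le f'(b)+d\le\ell+9\delta+d=g+9\delta-d .
\end{equation}
We show that $f(z)-f(a)\le g(z-a)+30\delta^2$ in three cases.
\begin{itemize}
\item If $a\ge z$, then $f(z)-f(a)\le f'(z)(z-a)\le g(z-a)$.
\item If $b\le a\le z$, convexity and \eqref{eq:slope} give $f(z)-f(a)\le g(z-a)+(9\delta-d)_+d\le g(z-a)+21\delta^2$.
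\item If $a<b$, add $f(b)-f(a)\le g(b-a)+9\delta^2$ to the previous case at the point $b$.
\end{itemize}
Finally, let $D=z_{k+1}-z\ge0$. Smoothness and \eqref{eq:slope} give
\[
f(z_{k+1})-f(z)\le(g+9\delta)D+D^2/2\le gD+D^2+41\delta^2 .
\]
Adding the two bounds proves the claim.

\medskip
For every group, $0\le u_{k+1}(i)\le3/2$, so $|g_k(i)|\le3$. Hence the inequality of the claim holds for inaccurate groups with $4$ in place of $71\delta^2$. Since $z_{k+1}=\Pi_K(z_k-g_k/2)$, \eqref{eq:vi} gives
\[
\ip{g_k}{z_{k+1}-x^*}\le2\ip{z_k-z_{k+1}}{z_{k+1}-x^*}=\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2-\|z_{k+1}-z_k\|^2 .
\]
Let $h_k=f(z_k)-f^*$. Summing the claim over groups with $a=x^*(i)$, we obtain
\[
h_{k+1}\le\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2+71N\delta^2+4N'.
\]
A step lasts $B=(|\Theta|+1)n$ periods. If $m$ steps are begun, then $(m-1)B<T$. By convexity, each period of step $k$ costs at most $h_{k-1}+h_k$. Each of $h_0$, $h_1$ and $\|z_1-x^*\|^2$ is at most $N$. So the total cost is at most
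\[
2B\sum_{k=0}^mh_k\le6BN+2T(71N\delta^2+4N').\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
Take $\beta=1$ and let $z=z_k(i)$. By convexity, $\ell_k(i)\le f_i'(z)$. Every coordinate moves in step $1$, and the last step in which coordinate $i$ moved recorded a point in $[z-1/T,z)$. So $\ell_k(i)\ge f_i'(z)-\delta^2$. For $a\le z$ it follows that
\[
f_i(z)-f_i(a)\le f_i'(z)(z-a)\le\ell_k(i)(z-a)+\delta^2 .
\]
All groups are therefore accurate, and Lemma~\ref{lem:opd} gives the bound $12N+142N$.
\end{proof}

\section{Analysis for Section~\ref{sec:noisy}}

\subsection{Smooth convex costs}\label{app:convex}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Dividing by $\beta$ replaces $(\beta,\sigma)$ by $(1,\sigma/\beta)$, so it suffices to treat $\beta=1$. If $\sigma^2\log^2T\ge T$, the trivial bound $NT$ suffices. Take
\begin{equation}\label{eq:params}
\begin{gathered}
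w=\delta^2=\min\Big\{1,\ \max\Big\{\frac1T,\Big(\frac{\sigma^2\log^2T}{T}\Big)^{1/3}\Big\}\Big\},\qquad n=\max\Big\{1,\Big\lceil\frac{4\sigma^2\log T}{\delta^4}\Big\rceil\Big\},\\
\Theta=\{2^{-m}:0\le m\le M\},\qquad M=\lceil\log_2(2/\delta)\rceil .
\end{gathered}
\end{equation}
A batch average errs by more than $w$ with probability at most $2T^{-2}$. So, with probability at least $1-2/T$, all averages of a given group are within $w$ of their means. We show that the group is then accurate. Omit its index, write $z=z_k$ and $\ell=\ell_k$, and let $S(b)=(f(z)-f(b))/(z-b)$ for $b<z$. By convexity, $S$ is nondecreasing and at most $f'(z)$. Hence
\[
\ell\le f'(z),\qquad S(b)\le\ell+\frac{4\delta^2}{z-b}\quad\text{for every recorded }b<z .
\]

Let $0\le a\le z-\delta$. We claim that some recorded $b\ge a$ has $z-b\ge(z-a)/2$. Choose $j\le k$ with $z_{j-1}\le a<z_j$, and let $D=z_j-z_{j-1}\le1$. If $z_j-a\ge2^{-M}D$, one of the points $b=z_j-2^{-m}D$ satisfies $(z_j-a)/2\le z_j-b\le z_j-a$, and this point works. Otherwise $b=z_j$ works, because $b-a\le\delta/2$.

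It follows that $S(a)\le S(b)\le\ell+8\delta^2/(z-a)$, that is,
\[
f(z)-f(a)\le\ell(z-a)+8\delta^2\qquad(0\le a\le z-\delta).
\]
Since $z\ge\delta$, we may take $a=z-\delta$, which gives $f'(z)\le S(z-\delta)+\delta\le\ell+9\delta$. For $z-\delta<a\le z$ we then have $f(z)-f(a)\le f'(z)(z-a)\le\ell(z-a)+9\delta^2$. So $(z,\ell)$ is tight.

Thus $\E N'\le2N/T$. Since $|\Theta|=O(\log T)$, Lemma~\ref{lem:opd} bounds the regret by an absolute constant times
\[
N\big(\log T+\sigma^2\delta^{-4}\log^2T+T\delta^2\big)=O\big(N\log T+N(\sigma T\log T)^{2/3}\big).\qedhere
\]
\end{proof}

\subsection{Costs satisfying the growth condition}\label{app:growth}

In this subsection $\Pi=\Pi_P$. The set $P$ is a closed convex sublattice. It contains $\zero$ and is invariant under adding multiples of $\one$. So $\Pi$ preserves order, $\Pi(u+c\one)=\Pi u+c\one$, and $\Pi(c\one)=c\one$. In particular, $\Pi$ maps $[0,1]^N$ into $K$, and so agrees with $\Pi_K$ there.

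\begin{proof}[Proof of Lemma~\ref{lem:probe}]
The bounds on $r(i)$ follow by applying $\Pi$ to $p+(\min\Delta)\one\le p'\le p+(\max\Delta)\one$.

Let $y=\Pi p$ and $y'=\Pi p'$. Let $\psi:\R\to\R$ be nondecreasing and $1$-Lipschitz, and apply it coordinatewise. The number $\psi(r(j))-\psi(r(i))$ lies between $0$ and $r(j)-r(i)$. So the difference between coordinates $j$ and $i$ of $y+\psi(r)$ lies between $y(j)-y(i)$ and $y'(j)-y'(i)$. The same is true of $y'-\psi(r)$. Both vectors therefore lie in $P$. By \eqref{eq:vi}, $\ip{p-y}{\psi(r)}\le0$ and $\ip{p'-y'}{-\psi(r)}\le0$. Adding these gives
\[
\ip{r}{\psi(r)}\le\ip{\Delta}{\psi(r)} .
\]
By scaling, this holds for every nondecreasing Lipschitz $\psi$. Take $\psi(t)=-\max\{t,\min\Delta\}^{-m}$ for $m=1,2$. We get $\sum_i\Delta(i)r(i)^{-m}\le\sum_ir(i)^{1-m}$, which gives both inequalities.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:growth}.} We use the normalization of Section~\ref{sec:growth}, and $\lesssim$ hides constants that depend only on $\alpha$. Take $T_0$ so large that $\rho\le1$ and $J\ge3$. We let the last epoch run to completion, which can only add regret. Since $n_k$ is of order $TQ^{k-J}$,
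\begin{equation}\label{eq:sums}
\sum_{k=1}^Jn_k\lesssim T,\qquad\sum_{k=1}^J\lambda_k^2n_k^{a}\lesssim T^{a}\quad\text{for }a\in\{\tfrac14,\tfrac12\},\qquad\sum_{k=1}^J\lambda_k^2\lesssim J^2 .
\end{equation}

The map $u\mapsto u-R_k(u)$ is nonnegative and nondecreasing on $[0,1]$, because $R_k$ has at most $J$ terms, each of slope at most $1/J$. Also $\rho\one\le u_k\le u_{k+1}\le\one$. Hence $\zero\le p_k\le p_k'\le p_{k+1}\le\one$, and \textsc{Cpd} is EFTD. The probe is $\Delta_k(i)=p_k'(i)-p_k(i)=\min\{d_k,u_k(i)/J\}$. By Lemma~\ref{lem:probe},
\begin{equation}\label{eq:r}
r_k(i)\le d_k,\qquad\frac1{r_k(i)}\le\frac1{\min\Delta_k}\le n_k^{1/4}+\frac J\rho .
\end{equation}

Let $G(x)=x-\nabla f(x)$. Its $i$th coordinate is a nondecreasing $1$-Lipschitz function of $x(i)$, and it maps $[0,1]$ into itself by Assumption~\ref{as:smooth}. Put $u^*=G(x^*)$. Optimality of $x^*$ gives $\Pi u^*=x^*$. Put $G_k=G(y_k)$, which is nondecreasing in $k$. The true secant slope in epoch $k$ exceeds $f_i'(y_k(i))$ by an amount in $[0,d_k]$. Hence
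\begin{equation}\label{eq:est}
G_k(i)-d_k\le\widehat G_k(i)-\tau_k(i)\zeta_k(i)\le G_k(i),
\end{equation}
where the standardized noise $\zeta_k(i)$ is $1$-sub-Gaussian given the history before epoch $k$. The vectors $u_k$, $\Delta_k$, $r_k$ and $\tau_k$ are determined by that history. We divide the rest of the proof into four claims.

\begin{claim}[cost and contraction]\label{cl:det}
Let $q=(1+\alpha)^{-1/2}$.
\begin{enumerate}
\item[(i)] For $p\in[0,1]^N$, we have $f(\Pi p)-f^*\le\frac12\|p-u^*\|^2$.
\item[(ii)] For $x\in K$ with $x\le x^*$, we have $\|\Pi G(x)-x^*\|\le q\|x-x^*\|$.
\end{enumerate}
\end{claim}

\begin{proof}
(i) Let $e=\Pi p-x^*$. Then $\nabla f(x^*)=-e+(\Pi p-p)+(p-u^*)$, and $\ip{\Pi p-p}{e}\le0$ by \eqref{eq:vi}. By smoothness,
\[
f(\Pi p)-f^*\le\ip{\nabla f(x^*)}{e}+\tfrac12\|e\|^2\le\ip{p-u^*}{e}-\tfrac12\|e\|^2\le\tfrac12\|p-u^*\|^2 .
\]
(ii) Let $x^+=\Pi G(x)$. Then $x^+\in K$ and $x^+\le\Pi u^*=x^*$. Convexity, smoothness and \eqref{eq:vi} give
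\begin{align*}
f(x^+)-f^*&\le\ip{\nabla f(x)}{x^+-x^*}+\tfrac12\|x^+-x\|^2\\
&\le\ip{x-x^+}{x^+-x^*}+\tfrac12\|x^+-x\|^2=\tfrac12\|x-x^*\|^2-\tfrac12\|x^+-x^*\|^2 .
\end{align*}
By Assumption~\ref{as:growth}, the left side is at least $\frac\alpha2\|x^+-x^*\|^2$.
\end{proof}

Let $U_k=\|(u^*-p_k)_+\|$ and $W=\|(u_J-u^*)_+\|$. Since $p_k\le p_k'\le u_J$, part (i) gives
\begin{equation}\label{eq:split}
\text{regret}\lesssim T\,\E W^2+\E\sum_{k=1}^Jn_kU_k^2 .
\end{equation}
Let $\rho_0=\rho$ in case (a) and $\rho_0=0$ in case (b). In both cases $v=J^2\rho_0$.

\begin{claim}[overshooting]\label{cl:over}
$T\,\E W^2\lesssim N(\sqrt T+J^2/\rho^2+T\rho_0^2)$.
\end{claim}

\begin{proof}
Put $\bar u=u^*+\rho_0\one$. We first check that $u_1\le\bar u$. In case (a) this follows from $u^*\ge\zero$. In case (b), each $f_i$ is strictly decreasing on $[0,\rho]$. So $x^*\ge\rho\one$, since otherwise $x^*\vee\rho\one\in K$ would cost less. Hence $u^*\ge G(\rho\one)\ge\rho\one$.

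Define $\xi_k(i)=\tau_k(i)(\zeta_k(i)-\lambda_k)_++v\cdot1\{\zeta_k(i)>\lambda_0\}$. By \eqref{eq:est} and $G_k\ge\zero$, both new candidates in the update of epoch $k$ are at most $G_k+\xi_k$. Since $G_k$ is nondecreasing in $k$,
\[
(u_{k+1}-\bar u)_+\le(G_k-\bar u)_++\sum_{j\le k}\xi_j .
\]
The coordinates of $G$ are nondecreasing and $1$-Lipschitz, so
\[
(G_k-\bar u)_+\le(y_k-x^*-\rho_0\one)_+=(\Pi p_k-\Pi\bar u)_+ .
\]
By Lemma~\ref{lem:iso} and $p_k\le u_k$, the norm of this vector is at most $\|(u_k-\bar u)_+\|$. Induction now gives
\[
W\le\sqrt N\rho_0+\sum_{j<J}(J-j)\|\xi_j\| .
\]

A $1$-sub-Gaussian variable $\zeta$ satisfies $\Prob(\zeta>\lambda)\le e^{-\lambda^2/2}$ for $\lambda\ge0$. Integrating this bound gives $\E(\zeta-\lambda)_+^2\le2e^{-\lambda^2/2}$. By \eqref{eq:r}, $\tau_j(i)\lesssim Q^{(J-j)/2}\eta$, where $\eta=T^{-1/4}+J/(\rho\sqrt T)$. Therefore
\[
(\E\|\xi_j\|^2)^{1/2}\lesssim\sqrt N\big((\sqrt Q/e)^{J-j}\eta+vJ^{-4}\big).
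\]
Since $\sqrt Q<2$, Minkowski's inequality gives $(\E W^2)^{1/2}\lesssim\sqrt N(\eta+\rho_0)$.
\end{proof}

For $k\le J-2$ define
\[
\Lambda_{k+1}(i)=\lambda_{k+1}+|\zeta_{k+1}(i)|,\qquad F_k(i)=\min\Big\{n_kG_k(i)^2,\ \frac{\Lambda_{k+1}(i)^2}{r_{k+1}(i)^2}\Big\},\qquad F=\sum_{k\le J-2}\sum_iF_k(i).
\]

\begin{claim}[undershooting]\label{cl:under}
$\sum_{k=1}^Jn_kU_k^2\lesssim N\sqrt T+F$.
\end{claim}

\begin{proof}
Let $b_k=\|(x^*-y_k)_+\|$ and, for $k\le J-2$, let $e_k=(G_k-p_{k+2})_+$. The point $\bar y=y_k\wedge x^*$ lies in $K$. It satisfies $\|\bar y-x^*\|=b_k$ and $(G(\bar y)-p_{k+2})_+\le e_k$. Since $G$ is $1$-Lipschitz,
\[
U_{k+2}\le\|u^*-G(\bar y)\|+\|e_k\|\le b_k+\|e_k\| .
\]
By Claim~\ref{cl:det}(ii) and Lemma~\ref{lem:iso},
\[
b_{k+2}\le\|x^*-\Pi G(\bar y)\|+\|(\Pi G(\bar y)-\Pi p_{k+2})_+\|\le qb_k+\|e_k\| .
\]
As $Qq=\sqrt q$, the numbers $B_k=Q^{k/2}b_k$ satisfy $B_{k+2}\le\sqrt q\,B_k+Q^{1+k/2}\|e_k\|$. Each of $b_1,b_2,U_1,U_2$ is at most $\sqrt N$. The triangle inequality in $\ell^2$ now bounds $\sum_kB_k^2$, and hence $\sum_kn_kU_k^2$, by a constant times $N+\sum_kn_k\|e_k\|^2$.

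It remains to bound $e_k$. We have $u_{k+2}\ge\zero$, $u_{k+2}\ge\one\wedge(\widehat G_{k+1}-\lambda_{k+1}\tau_{k+1})$ and $G_k\le G_{k+1}\le\one$. So \eqref{eq:est} gives
\[
(G_k(i)-u_{k+2}(i))_+\le d_{k+1}+\min\{G_k(i),\ \Lambda_{k+1}(i)\tau_{k+1}(i)\}.
\]
Also $u_{k+2}(i)-p_{k+2}(i)\le\sum_{j\ge k+2}d_j\lesssim d_k$. Hence $n_ke_k(i)^2\lesssim\sqrt{n_k}+F_k(i)$. Summing over $i$ and $k$ proves the claim.
\end{proof}

\begin{claim}[estimation error]\label{cl:error}
In case (b), $\E F\lesssim N(\sqrt T+J^4/\rho^2)$. In case (a), $\E F\lesssim N(J\sqrt T+J^2\log J/\rho^2)$.
\end{claim}

\begin{proof}
Given the history before epoch $k+1$, the second moment of $\Lambda_{k+1}(i)$ is $O(\lambda_{k+1}^2)$. Case (b) follows from the second term in $F_k(i)$, together with \eqref{eq:r} and \eqref{eq:sums}.

In case (a) we have $T^{1/4}\le J/\rho$, so \eqref{eq:r} gives $1/r_k(i)\le1/\min\Delta_k\lesssim J/\rho$. Let $\omega_k=\min\{d_{k+1},v/J\}$. We divide the pairs $(k,i)$ into three types. The type of $(k,i)$ is determined before epoch $k+1$.

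\emph{Type 1: $u_{k+1}(i)<\min\{v,G_k(i)/2\}$.} The target is then below both caps $1$ and $v$. So the update implies $\widehat G_k(i)-\lambda_0\tau_k(i)\le u_{k+1}(i)<G_k(i)/2$. By \eqref{eq:est}, $G_k(i)/2\le d_k+(\lambda_0+|\zeta_k(i)|)\tau_k(i)$. Thus
\[
n_kG_k(i)^2\lesssim\Big(\lambda_0^2+\max_{j\le J}\zeta_j(i)^2\Big)\frac{J^2}{\rho^2}.
\]
For fixed $i$, $G_k(i)$ is nondecreasing and $n_k$ grows geometrically. So the sum of $n_kG_k(i)^2$ over the epochs of type 1 is at most a constant times its last term. A union bound on the tails gives $\E\max_j\zeta_j(i)^2\lesssim\log J$. The expected contribution of type 1 is therefore $\lesssim NJ^2\log J/\rho^2$.

\emph{Type 2: not of type 1, and $\Delta_{k+1}(i)<\omega_k$.} Here $\Delta_{k+1}(i)=u_{k+1}(i)/J$ and $u_{k+1}(i)<v$. So $G_k(i)\le2u_{k+1}(i)=2J\Delta_{k+1}(i)$. Bounding a minimum by a geometric mean gives
\[
F_k(i)\le2J\sqrt{n_k}\,\Lambda_{k+1}(i)\frac{\Delta_{k+1}(i)}{r_{k+1}(i)} .
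\]
Take conditional expectations, sum over $i$ by Lemma~\ref{lem:probe}, and sum over $k$ by \eqref{eq:sums}. The expected contribution is $\lesssim NJ\sqrt T$.

\emph{Type 3: not of type 1, and $\Delta_{k+1}(i)\ge\omega_k$.} For fixed $k$, Lemma~\ref{lem:probe} gives
\[
\sum_{i\text{ of type 3}}\frac1{r_{k+1}(i)^2}\le\frac1{\omega_k}\sum_i\frac{\Delta_{k+1}(i)}{r_{k+1}(i)^2}\lesssim N\Big(n_{k+1}^{1/4}+\frac Jv\Big)\frac J\rho .
\]
By \eqref{eq:sums}, the expected contribution is $\lesssim N\big(T^{1/4}J/\rho+J^4/(v\rho)\big)\lesssim NJ^2/\rho^2$.
\end{proof}

We now insert Claims~\ref{cl:over}--\ref{cl:error} into \eqref{eq:split}. In case (a),
\[
\text{regret}\lesssim N\big(J\sqrt T+J^2\log J/\rho^2+T\rho^2\big)\lesssim NJ\sqrt{T\log J}.
\]
In case (b), the regret is $\lesssim N(\sqrt T+J^4T^{2/5})\lesssim N\sqrt T$. \qed

\section{Analysis for Section~\ref{sec:lower}}

\subsection{Two standard reductions}

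\begin{lemma}[change of measure]\label{lem:com}
Run one single-group algorithm under two laws $\Prob$ and $\Prob'$. Suppose that, given the past and the algorithm's randomness, observation $s$ is Gaussian under both laws, with the same variance and with means that differ by $\mu_s$ standard deviations. If an event $A$ is determined by the first $t$ periods and $\sum_{s\le t}\mu_s^2\le B$ on $A$, then $\Prob'(A)\ge e^{-B}\Prob(A)^2$.
\end{lemma}

\begin{proof}
On the first $t$ periods, the likelihood ratio is $Z=d\Prob/d\Prob'=\exp\sum_s(\mu_sX_s-\mu_s^2/2)$, where each $X_s$ is conditionally standard Gaussian under $\Prob'$. Hence $\E'[Z^2e^{-\sum_s\mu_s^2}]=1$. By Cauchy--Schwarz, $\Prob(A)^2\le\Prob'(A)\,\E'[Z^21_A]\le\Prob'(A)e^B$.
\end{proof}

\begin{lemma}[independent blocks]\label{lem:blocks}
Fix a block of groups, its slacks, and finitely many priors on its costs. Suppose that every EFTD algorithm has expected regret at least $R$ under one of these priors. Take $m$ copies of the block, with slack $1$ between different copies. Then every EFTD algorithm has worst-case regret at least $mR$.
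\end{lemma}

\begin{proof}
The vectors of regrets under the given priors form a convex set, because algorithms can be mixed. This set is disjoint from the open convex set of vectors with all entries below $R$. A separating hyperplane gives a mixture of the priors under which every algorithm has regret at least $R$. Draw the $m$ blocks independently from this mixture. An algorithm for all blocks induces one for any single block, by simulating the others. So each block contributes at least $R$.
\end{proof}

\subsection{Smooth convex costs and PL costs}

Let $\mathcal H$ be the set of nondecreasing $1$-Lipschitz functions $h$ on $[0,1]$ with $h(\frac38)\le0\le h(\frac34)$. It is a complete metric space under the supremum norm. Each $\phi_h(x)=\int_0^xh$ satisfies Assumption~\ref{as:smooth} with $\beta=1$ and has a minimizer in $[\frac38,\frac34]$.

\begin{claim}[a hidden turn]\label{cl:turn}
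Let $h\in\mathcal H$ vanish on $[a,a+3L]\subseteq[\frac38,\frac34]$, and suppose that $\delta=T^{-1/6}\le L/4$. There is a finite set of $h'\in\mathcal H$ with $\|h'-h\|_\infty\le\delta$ such that every single-group EFTD algorithm has regret at least $e^{-4}L^2T^{2/3}/16$ on one of the costs $\phi_{h'}$.
\end{claim}

\begin{proof}
For $\theta\in[a,a+2L]$ let
\[
h_\theta(x)=h(x)-\delta+\min\{(x-\theta)_+,2\delta\}.
\]
The added term varies only where $h$ vanishes, so $h_\theta\in\mathcal H$. Let $\theta_j=a+2j\delta$ for $0\le j<m$, where $m=\lfloor L/(2\delta)\rfloor\ge L/(4\delta)$. Write $\phi_j$ for the cost with $\theta=\theta_j$ and $\phi_*$ for the cost with $\theta=a+2L$.

Suppose that the regret on $\phi_*$ is at most $L^2T^{2/3}/16$; otherwise we are done. Under $\phi_*$, a period with $x_t\le a+L$ costs at least $L\delta$. So the expected number of such periods is at most $LT^{5/6}/16$. Some interval $I=(\theta_j,\theta_j+2\delta]$ therefore receives at most $T^{2/3}/4$ periods in expectation. Let $A$ be the event that at most $T^{2/3}$ periods are spent in $I$ and at most $T/2$ periods are spent in $[0,\theta_j+2\delta]$. By Markov's inequality, $A$ has probability at least $1-\frac14-\frac18\ge\frac12$ under $\phi_*$.

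Let $\tilde\phi$ equal $\phi_j$ on $[0,\theta_j+2\delta]$ and $\phi_*$ elsewhere. It differs from $\phi_*$ only on $I$, and there by at most $2\delta^2$. Apply Lemma~\ref{lem:com} with $B=4\delta^4T^{2/3}=4$. It shows that $A$ has probability at least $e^{-4}/4$ under $\tilde\phi$. By monotonicity, $A$ is decided before any observation is made beyond $\theta_j+2\delta$. So $A$ has the same probability under $\phi_j$. On $A$, at least $T/2$ periods are spent beyond $\theta_j+2\delta$, and under $\phi_j$ each of them costs at least $\delta^2/2$. The regret on $\phi_j$ is thus at least $e^{-4}T\delta^2/16$.
\end{proof}

\begin{claim}[embedding in two PL groups]\label{cl:embed}
For $h\in\mathcal H$ define
\[
f_1(x)=\phi_h(x)-2x+8(x-\tfrac34)_+^2,\qquad f_2(x)=\int_0^x\min\{16y-2,\,2\}\,dy .
\]
These costs have the properties listed in Theorem~\ref{thm:lbconvex}(b). With $s(1,2)=s(2,1)=\frac18$, every two-group EFTD algorithm induces a single-group EFTD algorithm whose regret on $\phi_h$ is at most the original regret on $(f_1,f_2)$, for every $h\in\mathcal H$.
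\end{claim}

\begin{proof}
Both costs are convex and $17$-smooth. Since $|h|\le1$, we have $f_1'\le-1$ on $[0,\frac34]$. Beyond $\frac34$, $f_1'$ increases at rate at least $16$, and $f_1'(1)\ge2$. So $f_1$ has a unique minimizer $m_1\in(\frac34,1)$. The unique minimizer of $f_2$ is $m_2=\frac18$. In both cases $|f_i'(x)|\ge|x-m_i|$ on $[0,1]$. Hence
\[
f_i(x)-f_i(m_i)\le|f_i'(x)|\,|x-m_i|\le f_i'(x)^2,
\]
which is the $\frac12$-PL inequality.

Next, $f_2(y)\ge f_2(\frac14)+2(y-\frac14)$, with equality for $y\ge\frac14$. A feasible pair $(x,y)$ has $y\ge x-\frac18$, so
\[
f_1(x)+f_2(y)\ge\phi_h(x)+f_2(\tfrac14)-\tfrac34 .
\]
Equality holds when $x\in[\frac38,\frac34]$ and $y=x-\frac18$, and this interval contains a minimizer of $\phi_h$. Therefore $f(x,y)-f^*\ge\phi_h(x)-\min\phi_h$. The functions $f_1-\phi_h$ and $f_2$ do not depend on $h$. So a single-group algorithm can simulate the feedback of both groups and play the first coordinate.
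\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lbconvex}]
For (a), apply Claim~\ref{cl:turn} with $h=0$, $a=\frac38$ and $L=\frac18$, and then Lemma~\ref{lem:blocks}. For (b), also apply Claim~\ref{cl:embed} and use $\lfloor N/2\rfloor$ blocks of two groups. A leftover group receives the cost $f_2$ and slacks $1$.

For (c), let $\mathrm{Reg}_T(h)$ be the regret on $\phi_h$ of the induced single-group algorithm for horizon $T$. Changing $h$ by $\eta$ in supremum norm changes each period's optimality gap by at most $2\eta$. By Pinsker's inequality, it changes the law of the run by at most $\eta\sqrt T$ in total variation. So $\mathrm{Reg}_T$ is continuous, and the sets
\[
\mathcal O_m=\{h\in\mathcal H:\mathrm{Reg}_T(h)>T^{2/3}/\log T\text{ for some }T\ge m\},\qquad m\ge2,
\]
are open. They are also dense. Indeed, for $h\in\mathcal H$ and $\eta>0$, the function $\operatorname{sign}(h)(|h|-\eta)_+$ belongs to $\mathcal H$, is within $\eta$ of $h$, and vanishes on a nondegenerate subinterval of $[\frac38,\frac34]$. For all sufficiently large $T$, Claim~\ref{cl:turn} gives an element of $\mathcal O_m$ within $T^{-1/6}$ of this function. By Baire's theorem, some $h$ lies in every $\mathcal O_m$. Claim~\ref{cl:embed} turns it into the required instance.
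\end{proof}

\subsection{Quadratic costs}

\begin{proof}[Proof of Theorem~\ref{thm:lblog}]
Both arguments use finitely many priors, so by Lemma~\ref{lem:blocks} it suffices to treat $N=1$.

\emph{The first bound.} Let $\Prob_g$ be the law of the run for the cost $x^2/2-gx+\gamma$, where $\gamma$ is standard Gaussian. Let $Y_t$ be the observation minus $x_t^2/2$. Under $\Prob_g$ and given the past, $Y_t$ is Gaussian with variance $1+1/t$ and mean
\[
\frac1t\sum_{s=1}^{t-1}(Y_s+gx_s)-gx_t .
\]
Put $x_0=0$ and $\bar x_t=\frac1t\sum_{s=0}^{t-1}x_s$. For the pair $\Prob_0,\Prob_g$, the quantity in Lemma~\ref{lem:com} is
\[
\sum_{s=1}^t\mu_s^2=g^2\sum_{s=1}^t\frac s{s+1}(x_s-\bar x_s)^2=g^2V_t,\qquad V_t=\min_a\sum_{s=0}^t(x_s-a)^2 .
\]
The second equality is the usual update formula for a sum of squared deviations.

Let $D_0=x_1$, and let $D_l=x_{4^l}-x_{4^{l-1}}$ for $l\ge1$. By monotonicity, $0\le x_{4^j}-x_s\le\sum_{l\le j}D_l1\{s<4^l\}$ for $0\le s\le4^j$. The triangle inequality gives $\sqrt{V_{4^j}}\le\sum_{l\le j}2^lD_l$. Consequently
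\begin{equation}\label{eq:scales}
\sum_{j:\,4^j\le T/2}2^{-j}\sqrt{V_{4^j}}\le2x_{\lfloor T/2\rfloor}.
\end{equation}

Let $R=c\sqrt T\log T$ and $\rho=8\sqrt{R/T}$. Let $\mathcal J=\{j:T^{0.6}\le4^j\le T^{0.9}\}$, $M=|\mathcal J|$ and $g_j=M/(8\rho2^j)$. For large $T$ we have $M\ge(\log T)/5$ and $2\rho\le g_j\le1$ for all $j\in\mathcal J$. Suppose that the regret is at most $R$ under $\Prob_0$ and under every $\Prob_{g_j}$.

Under $\Prob_0$, the event $x_{\lfloor T/2\rfloor}>\rho$ costs at least $T\rho^2/4=16R$. So its probability is at most $1/16$. Outside this event, \eqref{eq:scales} shows that $2^{-j}\sqrt{V_{4^j}}\le8\rho/M$ for at least three quarters of the $j\in\mathcal J$. Hence, for some $j\in\mathcal J$, the event
\[
A=\{x_{4^j}\le\rho,\ \ g_j^2V_{4^j}\le1\}
\]
has $\Prob_0(A)\ge1/2$. By Lemma~\ref{lem:com}, $\Prob_{g_j}(A)\ge1/(4e)$. On $A$, each of the first $4^j$ periods costs at least $g_j^2/8$ under $\Prob_{g_j}$. Therefore
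\[
R\ge\frac{4^jg_j^2}{32e}=\frac{M^2T}{2^{17}eR}\ge\frac{T\log^2T}{25\cdot2^{17}eR}.
\]
This is false for a sufficiently small absolute constant $c$.

\emph{The second bound.} Let $\phi_0(x)=(x-\frac12)^2/2$ and $\phi_1(x)=\phi_0(x)-T^{-1/4}(x-\frac12)$. Let $A$ be the event $\sum_t(x_t-\frac12)^2\le\sqrt T/4$. If $A$ has probability at most $1/2$ under $\phi_0$, the regret on $\phi_0$ is at least $\sqrt T/16$. Otherwise, Lemma~\ref{lem:com} with $B=1/4$ shows that $A$ has probability at least $e^{-1/4}/4$ under $\phi_1$. On $A$, the triangle inequality shows that the total optimality gap under $\phi_1$ is at least $\frac12(T^{1/4}-T^{1/4}/2)^2=\sqrt T/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Let $r=\sqrt{8R/T}\le1/4$ and $t=\lceil r^{-4}\rceil\le T/2$. Let $\phi_0(x)=(x-\frac14)^2/2$, and define $\phi_1$ by
\[
\phi_1(0)=\phi_0(0),\qquad\phi_1'(x)=\min\{x-\tfrac14,-r\}+(x-\tfrac34)_+ .
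\]
This cost satisfies Assumption~\ref{as:smooth} with $\beta=1$. Under $\phi_0$, the event $x_t>\frac14+r$ costs at least $Tr^2/4=2R$. So its complement $A$ has probability at least $1/2$. On $[0,\frac14+r]$ the two costs differ by at most $2r^2$, and $4r^4t\le8$. By Lemma~\ref{lem:com}, $A$ has probability at least $e^{-8}/4$ under $\phi_1$. On $A$, the first $t$ decisions are at most $\frac12$, and each costs at least $r/4$ under $\phi_1$. The regret on $\phi_1$ is therefore at least $e^{-8}r^{-3}/16$, which is a constant multiple of $(T/R)^{3/2}$.
\end{proof}

\end{document}
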